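# Ranking a Set of Objects in Few Stages: When a Mixed Crowd Beats Every Uniform One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking $N$ objects with qualities in $[0,1]$, to accuracy $\epsilon$, from pairwise comparisons made by Bradley-Terry-Luce or Thurstone workers. We ask whether a crowd of unequal workers can be cheaper than *every* crowd of equal workers, however reliable. For each number of stages and each number of reliability classes, we show that the best crowd needs $N\epsilon^{-\gamma}$ comparisons, up to logarithmic factors, and we determine $\gamma$. With two stages, $\gamma=2$ for one class, $1$ for two classes and $6/7$ for three. Each further class helps, and the limit is $4/5$. With three stages, mixing lowers $\gamma$ from $1/2$ to $2/5$. With any other number $r$ of stages, $\gamma=2/(2r-1)$ and one class is enough. The algorithms never learn which worker is which, while the lower bounds hold even if every worker can be hand-picked.

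## 1 Introduction and related work

This paper concerns the choice of the crowd in crowdsourced ranking. Objects have unknown qualities $q_1,\dots,q_N$, and a worker of reliability $\rho$ prefers $i$ to $j$ with probability $F(\rho(q_i-q_j))$ [1], [3]. Comparisons are sent out in a few stages, and all pairs whose qualities differ by more than $\epsilon$ must be ordered correctly.

For equal workers, Christoforou et al. [2] showed that one stage of $O(N\epsilon^{-2}\log(N/\delta))$ comparisons succeeds with probability $1-\delta$. Nordio, Tarable and Leonardi [1] extended this to unequal workers through their QUITE algorithm. They also proposed a two-stage version and evaluated it by simulation. Lower bounds of the same order are known [4], [5], but they measure accuracy on the scale of the workers' noise. They do not say what is gained by recruiting different workers.

In these works heterogeneity is an obstacle, but one calculation in [1] suggests that it could be a resource. Under the Bradley-Terry-Luce (BTL) model, a quality distance $d$ is best measured by a worker with $\rho\approx2.399/|d|$, since a much better worker nearly always gives the same answer. Different pairs thus call for different workers. A ranking, however, depends only on signs of distances, and on a sign the better worker is always more accurate. *Can a mixed crowd rank more cheaply than every uniform one?*

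That noisier judges can be more informative about *values* has been observed in reward learning [6], [7]. Using weakly discriminating questions first is a known strategy in adaptive testing [8]. Other benefits of diversity have been shown for agents with different biases [9] and for ratings mixed with comparisons [10]. Sorting and selection in few rounds have been studied with exact answers [11], with errors independent of the distance [12], [13], under stochastic transitivity [14], and with adversarial answers on close pairs [15]. To our knowledge, no previous work determines how the cost of ranking depends on the mix of reliabilities and the number of stages.

Our contributions are the following.

- We find the optimal exponent of $1/\epsilon$ for every number of stages and classes. Mixing gives a polynomial gain exactly when there are two or three stages.
- We give a two-stage algorithm with exponent $4/5$ in place of $2$, and prove that no uniform crowd improves on $2$.
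- We characterize the two-stage cost of each individual crowd in a broad family. Making some workers more reliable can raise this cost polynomially.

Section 2 gives the model and the main results, and Section 3 the lower bounds. Sections 4 and 5 describe the algorithms. Section 6 gives examples, and Section 7 concludes.

### 1.1 Mathematical notation

The letters $c,C$ denote positive constants, respectively small and large, which may change from line to line. They and the $O(\cdot)$ notation depend only on the number of stages $r$. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. The squared Hellinger distance is $H^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. It is at most $2$, it is subadditive over independent coordinates, and total variation is at most $H$.

## 2 System description

Let $\mathbf q\in[0,1]^N$. The function $F$ is the logistic distribution function (BTL) or the standard normal one (Thurstone). A *crowd* is a set $\mathcal R=\{\rho_1<\dots<\rho_L\}$ of positive reliabilities, called *classes*. Each query is a pair of distinct objects and is answered independently by a fresh worker.

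An *$r$-stage algorithm* submits $r$ lists of queries, each depending on a random seed and on the earlier answers, and then outputs a ranking. It has *cost* $D$ if it never makes more than $ND$ queries. It is *$(\epsilon,\delta)$-PAC* if, for every $\mathbf q$, with probability at least $1-\delta$ it places $i$ above $j$ for all pairs with $q_i>q_j+\epsilon$. By continuity, it does not matter whether ties in $\mathbf q$ are allowed.

An *informed* algorithm chooses the class that answers each query. For a *blind* algorithm the class is uniformly random and is never revealed, so that $i$ is preferred to $j$ with probability $G(q_i-q_j)$, where

$$G(d)=\frac1L\sum_{\ell=1}^LF(\rho_\ell d).$$

Both kinds know $\mathcal R$. An informed algorithm can simulate a blind one, as well as any scheme that estimates reliabilities and then assigns workers to pairs.

Throughout, $\epsilon$ is sufficiently small in terms of $r$, and

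$$N\ge\epsilon^{-6},\qquad \delta\le\tfrac14,\qquad L\le N,\qquad \lambda=\ln(N/\delta),\qquad\Lambda=10\ln N .$$

Define $\gamma(r,L)$ by the following table.

| | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|
| $L=1$ | $2$ | $2$ | $1/2$ | $2/(2r-1)$ |
| $L\ge2$ | $2$ | $\dfrac{2^L-2}{5\cdot2^{L-2}-3}$ | $2/5$ | $2/(2r-1)$ |

**Proposition 1.** *Let $\gamma=\gamma(r,L)$.*

*(a) For every crowd with at most $L$ classes, every informed $r$-stage $(\epsilon,\delta)$-PAC algorithm has cost at least $c\,\epsilon^{-\gamma}/\Lambda^2$.*

*(b) For some crowd with at most $L$ classes, there is a blind $r$-stage $(\epsilon,\delta)$-PAC algorithm of cost $CL^3\lambda^3\epsilon^{-\gamma}$.*

The exponent is therefore exact whenever $\ln(N/\delta)=\epsilon^{-o(1)}$, for instance when $N/\delta$ is polynomial in $1/\epsilon$. For two stages we can also treat a given crowd.

**Proposition 2.** *Let $1=\rho_1<\dots<\rho_L\le1/\epsilon$, and put*

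$$D^*=\min_{1\le a\le b\le L}\ \max\left\{\rho_a^2,\ \max_{a\le\ell<b}\frac{\sqrt{\rho_{\ell+1}}}{\epsilon\rho_\ell},\ \frac1{(\epsilon\rho_b)^2}\right\}.\tag{1}$$

*Every informed two-stage $(\epsilon,\delta)$-PAC algorithm has cost at least $cD^*/\Lambda^2$, and there is a blind one of cost $CL^3\lambda^2D^*$.*

## 3 Lower bounds

Fix a crowd and an informed $r$-stage $(\epsilon,\delta)$-PAC algorithm of cost $D$. We may assume $D\ge1$. The information that one answer carries about a distance of size at least $s$ is controlled by

$$J(s)=\max_{\rho\in\mathcal R}\rho^2e^{-\rho s}.$$

Since $x^2e^{-x}\le\min\{1,3e^{-x/2}\}$, we have

$$J(s)\le s^{-2},\qquad\text{and}\qquad\rho^2e^{-\rho s}\le N^{-4}\quad\text{if }s\ge\epsilon,\ \rho s\ge\Lambda.\tag{2}$$

Our hard instances move two objects a distance of about $s$ away from a cluster of tied objects. The algorithm does not notice them before its last stage. It is then unlikely to compare them with each other, so it must order them by measuring distances of size at least $s$. This is why distances matter for ranking.

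### 3.1 Any number of stages

**Proposition 3.** *(a) $\epsilon^2DJ(0)\ge c$.*

*(b) Let $K=\lceil200D\rceil$ and $s_*=1/(300(K+1)^{r-1})$. If $s_*\ge2\epsilon$ and $N\ge CD^r$, then $\epsilon^2DJ(s_*)\ge c$.*

*Proof:* See Appendix B. ∎

Part (b) and (2) give, for every crowd,

$$D\ge c\,\epsilon^{-2/(2r-1)}.\tag{3}$$

Indeed, if a hypothesis of (b) fails, then $D^{r-1}\ge c/\epsilon$ or $D^r\ge c\epsilon^{-6}$, and either implies (3). In particular, $D$ exceeds any given constant once $\epsilon$ is small. This proves Proposition 1(a) except when $r=2$ or $(r,L)=(3,1)$.

### 3.2 Two stages

In this subsection $r=2$. We assume $D\le c\epsilon^{-2}$, since otherwise all the claimed bounds hold (note that $D^*\le\epsilon^{-2}$).

**Proposition 4.** *If $2\epsilon\le s\le1/20$ and $Ds^2J(1/2)\le1/4000$, then*

$$\epsilon^2D\max\{1,Ds\}\,J(s)\ge c.$$

*Proof:* See Appendix C. ∎

By (2), the class attaining $J(s)$ then satisfies

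$$\frac{c_1}{\epsilon\sqrt{D\max\{1,Ds\}}}\le\rho<\frac\Lambda s.\tag{4}$$

We fix $c_1\le1$ small enough that also $\epsilon^2DJ(0)\ge c_1^2$.

Since $J(1/2)\le4$, Proposition 4 applies to every $s\in[2\epsilon,s_0]$, where $s_0=1/(200\sqrt D)$. Taking $s=s_0$ and using $J(s_0)\le s_0^{-2}$ gives, for every crowd,

$$D\ge c\,\epsilon^{-4/5}.\tag{5}$$

*An unreliable class is necessary.* Some class is smaller than $20\Lambda$. Otherwise $J(1/2)\le N^{-4}$, Proposition 4 applies with $s=1/20$, and (4) produces such a class. For $L=1$, Proposition 3(a) now gives $D\ge c/(\Lambda\epsilon)^2$, as claimed.

*The case $L\ge2$.* Put $\kappa=(2\Lambda\epsilon D/c_1)^2$. If $\kappa>1$ we are done, since $\gamma(2,L)\le1$. So let $\kappa\le1$, which implies $1/D\ge2\epsilon$. By (4), for each $s\in[1/D,s_0]$ there is a class in

$$I(s)=\big[\,2\Lambda/\sqrt{\kappa s},\ \Lambda/s\,\big).$$

Define $s_2=s_0$ and $s_{\ell+1}=s_\ell^2/\kappa$. As $I(s_2)$ is nonempty, $s_2<\kappa$, so the sequence decreases. The interval $I(s_2)$ lies above $20\Lambda$. The interval $I(s_{\ell+1})$ starts at $2\Lambda/s_\ell$, so it lies above $I(s_\ell)$.

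If $s_{L+1}\ge1/D$, these $L$ intervals and the unreliable class would give $L+1$ distinct classes. Hence, with $n=2^{L-1}$,

$$\kappa(s_0/\kappa)^n=s_{L+1}<1/D,$$

that is,

$$D^{(5n-6)/2}>200^{-n}\left(\frac{c_1}{2\Lambda\epsilon}\right)^{2n-2}.$$

Since $(4n-4)/(5n-6)=\gamma(2,L)$, we obtain $D\ge c(\Lambda\epsilon)^{-\gamma(2,L)}$.

*The lower bound in Proposition 2.* Let $a$ be the largest index with $\rho_a\le\Lambda/s_0$. Let $b$ be the first index $b\ge a$ with $\epsilon^2D\rho_b^2\ge c_1^2$, which exists by the choice of $c_1$.

For $a\le\ell<b$, apply (4) with $s=\Lambda/\rho_{\ell+1}\in[2\epsilon,s_0]$. The class obtained is at most $\rho_\ell$, so $\epsilon^2D\rho_\ell^2\max\{1,Ds\}\ge c_1^2$. As $\ell<b$, the maximum is $Ds$, and therefore

$$\frac{\sqrt{\rho_{\ell+1}}}{\epsilon\rho_\ell}\le\frac{D\sqrt\Lambda}{c_1}.$$

For this $a$ and $b$, every term in (1) is at most $C\Lambda^2D$.

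### 3.3 Three stages with equal workers

**Proposition 5.** *If $r=3$ and $L=1$, then $D\ge c(\Lambda\epsilon)^{-1/2}$.*

*Proof:* See Appendix D. ∎

This completes the proof of Proposition 1(a).

## 4 Ranking algorithms with one or two stages

### 4.1 Estimates of the distances

As in the first iteration of QUITE [1], we estimate distances by inverting $G$. For $\rho\in\mathcal R$, let $[d]_\rho$ denote $d$ clipped to $[-1/\rho,1/\rho]$. On this interval $G'\ge\rho F'(1)/L$.

Query a pair at distance $d$ repeatedly, clip the empirical frequency to $[G(-1/\rho),G(1/\rho)]$, and apply $G^{-1}$. This map is $L/(\rho F'(1))$-Lipschitz and sends $G(d)$ to $[d]_\rho$. By Hoeffding's inequality, for $\eta\le1/\rho$,

$$CL^2\lambda/(\rho\eta)^2\tag{6}$$

queries give $|\hat d-[d]_\rho|\le\eta$, except with probability $(\delta/N)^5$. We call this a *$(\rho,\eta)$-measurement*. Measuring an object against itself returns $0$.

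Each algorithm below makes $O(LN^2)$ measurements, so with probability at least $1-\delta/2$ all are accurate. We assume this from now on. The sampling events used below fail with total probability at most $\delta/2$. A run that would exceed its budget is stopped.

With one stage, take $\mathcal R=\{1\}$, make a $(1,\epsilon/2)$-measurement of every object against object 1, and sort. This is the bound of [2].

### 4.2 The two-stage algorithm

Take a crowd as in Proposition 2, indices $a\le b$ attaining (1), and $D=D^*$. The first stage finds for each object a nearby object, its *anchor*. The closer the anchor, the cheaper the second stage.

*Stage 1.*

1. Make a $(1,1/(4\rho_a))$-measurement of every object against object 1. Group the estimates into intervals of length $1/(2\rho_a)$, and pick a representative of each group.
2. Draw $\lceil3D\lambda\rceil$ independent uniform *pivots*. For each object, pivot and $\ell\in(a,b]$, make a $(\rho_\ell,1/(4\rho_\ell))$-measurement. Call the pivot *$\ell$-near* if $|\hat d|\le1/(2\rho_\ell)$.

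The *level* of an object is the largest $\ell$ for which it has an $\ell$-near pivot, and that pivot is its anchor. If there is none, its level is $a$ and its anchor is its group representative.

*Stage 2.* Make a $(\rho_\ell,\epsilon/4)$-measurement of each object of level $\ell$ against its anchor. Make a $(1,\epsilon/4)$-measurement of each anchor against object 1. Sort the objects by the sum of the two estimates.

*Correctness.* There are $O(\rho_a)$ groups, each of diameter at most $1/\rho_a$. An $\ell$-near pivot is within $3/(4\rho_\ell)$. So no distance in Stage 2 is clipped, and every $q_i-q_1$ is estimated within $\epsilon/2$.

*Number of queries.* Stage 1 uses $O(L^3\lambda^2ND)$ queries, because $\rho_a^2\le D$. The $O(D\lambda)$ anchors use $O(L^2\lambda^2D\epsilon^{-2})$ queries, and $\epsilon^{-2}\le N$. Objects of level $b$ use $O(L^2\lambda N/(\epsilon\rho_b)^2)=O(L^2\lambda ND)$.

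For $a\le\ell<b$, divide $[0,1]$ into at most $5\rho_{\ell+1}$ cells of length at most $1/(4\rho_{\ell+1})$. A cell with at least $N/D$ objects has no pivot with probability at most $e^{-3\lambda}$, so we may assume that all such cells have one. An object of level $\ell$ has no pivot in its cell, so there are at most $5\rho_{\ell+1}N/D$ such objects. By (6) and (1), they use

$$O\!\left(\frac{\rho_{\ell+1}N}{D}\cdot\frac{L^2\lambda}{(\epsilon\rho_\ell)^2}\right)=O(L^2\lambda ND)$$

queries. Summing over the levels completes the proof of Proposition 2.

### 4.3 The optimal crowd

For $L\ge2$, take $\rho_1=1$ and $\rho_\ell=\epsilon^{-\theta_\ell}$, where

$$\theta_\ell=\frac{2^{L-1}-2+2^{\ell-2}}{5\cdot2^{L-2}-3},\qquad\ell=2,\dots,L.\tag{7}$$

Direct substitution gives

$$2\theta_2=1+\tfrac12\theta_{\ell+1}-\theta_\ell=2(1-\theta_L)=\gamma(2,L).$$

With $a=2$ and $b=L$, every term in (1) equals $\epsilon^{-\gamma(2,L)}$. For $L=1$ we use the one-stage algorithm. This proves Proposition 1(b) for $r\le2$.

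## 5 Ranking algorithm with three or more stages

One algorithm covers the remaining cases, with these parameters.

| Case | Stages | Crowd | $D$ | $m$ |
|---|---|---|---|---|
| (i) | $r=3$ | $\{\rho\}$ | $\epsilon^{-1/2}$ | $\sqrt{ND}$ |
| (ii) | $r=3$ | $\{1,\rho\}$ | $\epsilon^{-2/5}$ | $N^{2/3}$ |
| (iii) | $r\ge4$ | $\{\rho\}$ | $\epsilon^{-2/(2r-1)}$ | $N^{2/3}$ |

In all cases $\rho=D^{r-1}\le1/\epsilon\le N^{1/6}$. Put $w=1/(100\rho)$ and $V=(\rho\epsilon)^{-2}$. Then $V=1$ in case (i), and $V=D$ otherwise.

We borrow random pivots from parallel sorting [16] and batching from parallel maximum finding [17]. The pattern of sampling, classifying and then exhausting the remainder comes from selection in rounds [12], [14].

A *test of radius* $R\in\{w,8w\}$ is a $(\rho,w/2)$-measurement, and takes $O(\lambda)$ queries. It reports "close" if $|\hat d|\le R+w/2$, and otherwise reports the sign of $\hat d$. A report of "close" implies $|d|\le R+w$. A reported sign is correct and implies $|d|>R$.

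### 5.1 Splitting into buckets (stages $1,\dots,r-2$)

Start with one *bucket* containing all objects. In each stage, draw $\lceil3D\lambda\rceil$ independent uniform pivots from each bucket, and test its members against them with radius $w$. A member close to a pivot is *settled*, with that pivot as anchor. The other members are split into new buckets according to their vectors of signs.

Distinct buckets lie in intervals more than $2w$ apart. Hence there are $O(\rho)$ buckets at any time, and $O(\rho D\lambda)$ pivots overall.

Sort a bucket $B$ by quality. Each new bucket within $B$ lies in a run of consecutive members with no pivot. A given run of $\lceil|B|/D\rceil$ members has no pivot with probability at most $e^{-3\lambda}$. We may thus assume that after stage $r-2$ every bucket has at most $N/D^{r-2}$ members. This step takes $O(ND\lambda)$ tests.

### 5.2 Partitioning a sample (same stages)

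Independently, draw a sample $\mathcal S$ of $\lceil m\rceil$ uniform objects. We partition it into $O(\rho)$ parts of diameter at most $8w$.

In case (i), test all pairs of $\mathcal S$ with radius $w$ in stage 1. Scan $\mathcal S$, making an object a *leader* unless it is close to an earlier leader, which it then joins. Leaders are more than $w$ apart, and each object is within $2w$ of its leader. This takes $O(ND)$ tests.

In case (ii), make a $(1,w)$-measurement of each member of $\mathcal S$ against object 1 in stage 1, and group the estimates into intervals of length $w$. This takes $O(m\rho^2\lambda)=O(N\lambda)$ queries.

In case (iii), split $\mathcal S$ into $O(N^{1/3})$ batches of size $O(N^{1/3})$. Apply the leader procedure to each batch in stage 1, and to the resulting $O(\rho N^{1/3})$ leaders in stage 2. Each object is within $4w$ of its final leader. This takes $O(N+\rho^2N^{2/3})=O(N)$ tests.

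### 5.3 Settling almost all objects (stage $r-1$)

Choose a representative in every nonempty intersection of a bucket with a part of $\mathcal S$. Each part meets at most five buckets, so there are $O(\rho)$ representatives. Test the members of each bucket against its representatives with radius $8w$. This takes $O(\rho N/D^{r-2})=O(ND)$ tests.

A member close to a representative is settled, with that representative as anchor. The remaining objects are *orphans*. Split them by their vectors of signs into *final buckets*, of which there are again $O(\rho)$.

Let $B'$ be a final bucket within a bucket $B$. The interval spanned by $B'$ is more than $8w$ from every representative of $B$, so it contains no member of $\mathcal S\cap B$. Since $\mathcal S$ is independent of $B$, a given run of $\lceil3\lambda N/m\rceil$ members of $B$ avoids $\mathcal S$ with probability at most $e^{-3\lambda}$. We may thus assume $|B'|\le3\lambda N/m$.

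### 5.4 Producing the ranking (stage $r$)

Make each orphan its own anchor. Every object $i$ is now within $9w$ of its anchor $\alpha(i)$. Make a $(\rho,\epsilon/12)$-measurement of each object against its anchor. Do the same for every pair of anchors, except pairs of orphans in different final buckets.

The order of those excepted pairs is known from the tests, and we write $i\to j$ when $i$ is the better one. For every other pair of objects, write $i\to j$ if

$$\hat d_{i,\alpha(i)}+\hat d_{\alpha(i),\alpha(j)}-\hat d_{j,\alpha(j)}>\epsilon/2 .$$

If the anchors are within $1/\rho$, the left side is within $\epsilon/4$ of $q_i-q_j$. If $q_{\alpha(i)}-q_{\alpha(j)}>1/\rho$, then $q_i>q_j$ and the left side is at least $1/\rho-18w-\epsilon/4>\epsilon/2$. The opposite case is symmetric.

Thus $i\to j$ implies $q_i>q_j$, and $q_i>q_j+\epsilon$ implies $i\to j$. The relation is acyclic, and we output any ranking that extends it.

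Each measurement takes $O(V\lambda)$ queries, so the last stage uses at most

$$CV\lambda\left[N+(\rho D\lambda)^2+\rho D\lambda\cdot\frac{\rho\lambda N}m+\rho\Big(\frac{\lambda N}m\Big)^2\right]$$

queries. The first three terms contribute $O(ND\lambda^3)$, because $V\le D$, $V\rho^2=\epsilon^{-2}\le m$ and $D\epsilon^{-2}\le N$. For the last term, $V\rho N^2/m^2$ equals $ND$ in case (i), and equals $D\rho N^{2/3}\le ND$ otherwise. This completes the proof of Proposition 1(b).

## 6 Examples

Formula (7) gives the following optimal two-stage crowds.

| $L$ | Reliabilities | $\gamma(2,L)$ |
|---|---|---|
| 2 | $1,\ \epsilon^{-1/2}$ | $1$ |
| 3 | $1,\ \epsilon^{-3/7},\ \epsilon^{-4/7}$ | $6/7$ |
| 4 | $1,\ \epsilon^{-7/17},\ \epsilon^{-8/17},\ \epsilon^{-10/17}$ | $14/17$ |

*Workers can be too reliable.* For the crowd $\{1,\epsilon^{-\theta}\}$, Proposition 2 gives the exponent

$$\begin{cases}2-2\theta,&0<\theta\le1/2,\\ 2\theta,&1/2\le\theta\le2/3,\\ 1+\theta/2,&2/3\le\theta\le1.\end{cases}$$

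Upgrading the better class from $\epsilon^{-1/2}$ to $\epsilon^{-1}$ raises the optimal exponent from $1$ to $3/2$.

*One crowd serves every number of stages.* Let $\ln\rho$ be uniform on $[-\ln2,\ln(1/\epsilon)]$, and let $G$ be the corresponding average of $F(\rho d)$. For every $\rho\in[1,1/\epsilon]$ and $|d|\le1/\rho$, the reliabilities in $[\rho/2,\rho]$ give

$$G'(d)\ge\frac{\rho F'(1)}{2\ln(2/\epsilon)}.$$

So all our measurements are available, with $L$ replaced by $2\ln(2/\epsilon)$ in (6). Since $\gamma(2,L)=4/5+O(2^{-L})$, using $\lceil\log_2\ln(1/\epsilon)\rceil$ levels gives two-stage cost $\epsilon^{-4/5}\lambda^{O(1)}$. For $r\ne2$ the cost is $\epsilon^{-2/(2r-1)}\lambda^{O(1)}$. No set of reliabilities has better exponents, because (3) and (5) use only $J(s)\le s^{-2}$.

## 7 Conclusion

A mixed crowd ranks polynomially more cheaply than every uniform crowd exactly when two or three stages are available. The gain is largest for two stages, the setting of the adaptive protocol in [1]. It comes from having several noise scales in the crowd. For the optimal crowds, matching workers to pairs can save only further logarithmic factors. We have not determined those factors, nor the cost when $N<\epsilon^{-6}$.

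## Appendix A: Hiding a pair of objects

Let $h=(F')^2/(F(1-F))$. In both models $h(x)\le4e^{-|x|}$. Indeed, $h=F(1-F)$ for BTL, and Mills' ratio gives $h(x)\le2(1+|x|)F'(x)$ for Thurstone.

The curve $(\sqrt F,\sqrt{1-F})$ has speed $\sqrt h/2$. Hence, for any class, the laws of one answer at distances $d$ and $d'$ satisfy

$$H^2\le(d-d')^2J(s)\qquad\text{if }|x|\ge s\text{ for all }x\text{ between }d\text{ and }d'.\tag{8}$$

Let $s\ge2\epsilon$, and let $\nu$ be a finitely supported law on $[0,1]$. Let $\mathcal X$ be a set of $k$ atoms of $\nu$, each of mass $\mu\ge100/N$. Assume that every $x\in\mathcal X$ satisfies $x+2s\le1$ and $\nu((x,x+3s))=0$.

Draw an object $u$ uniformly, $q_u$ uniformly from $\mathcal X$, and the other qualities independently from $\nu$. Then draw $v$ uniformly from $\mathcal C=\{j:q_j=q_u\}$. A possible triple $(\mathbf q,u,v)$ has probability

$$\frac{\nu^{\otimes N}(\mathbf q)}{Nk\mu|\mathcal C|},\tag{9}$$

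which is symmetric in $u$ and $v$.

The *null run* is the run of the algorithm on $\mathbf q$. In it, let $n_u$ count the queries involving $u$, and $n_{uv}$ those comparing $u$ with $v$. Let $\Omega=\{u\ne v,\ |\mathcal C|\ge N\mu/2\}$. Then

$$\mathbb P(\Omega^c)\le\frac5{N\mu},\qquad\mathbb E\,n_u=\mathbb E\,n_v\le\frac{2D}{k\mu},\qquad\mathbb E[n_{uv};\Omega]\le\frac{4D}{Nk\mu^2}.\tag{10}$$

For the first bound, $|\mathcal C|-1$ is binomial, so $\mathbb P(u=v)\le1/(N\mu)$, and Chebyshev's inequality handles $|\mathcal C|<N\mu/2$. The other two follow from (9), since a run has at most $ND$ queries.

If $u\ne v$, write $x=q_u$. Obtain $\mathbf q^+$ by moving $u$ to $x+s+2\epsilon$ and $v$ to $x+s$, and obtain $\mathbf q^-$ by exchanging their roles. If $u=v$, put $\mathbf q^\pm=\mathbf q$.

Let $\mathcal T$ consist of the seed and the answers of the first $r-1$ stages. The pair is *hidden* if generating these answers from $\mathbf q^+$, or from $\mathbf q^-$, instead of $\mathbf q$ changes the law of $(\mathbf q,u,v,\mathcal T)$ by at most $1/10$ in total variation.

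**Proposition 6.** *If the pair is hidden, then*

$$\frac{\epsilon^2DJ(s)}{k\mu}+\frac{D\min\{1,\epsilon^2J(0)\}}{Nk\mu^2}\ge\frac1{1100}.\tag{11}$$

*Proof:* Consider the event that $u\ne v$ and $u$ is ranked above $v$. By the PAC property, its probabilities under $\mathbf q^+$ and $\mathbf q^-$ differ by at least $\frac12\mathbb P(u\ne v)\ge0.495$.

Form two hybrid experiments, which answer the first $r-1$ stages from $\mathbf q$ and the last from $\mathbf q^\pm$. Each is within $1/10$ of the corresponding true experiment. So they are at least $0.295$ apart in total variation.

Given $(\mathbf q,u,v,\mathcal T)$, both hybrids ask the last-stage queries of the null run. In $\mathbf q^\pm$, all other objects are at least $s$ from $u$ and $v$. By (8), the last-stage answers have squared Hellinger distance at most

$$Z=4\epsilon^2J(s)(n_u+n_v)+16\min\{1,\epsilon^2J(0)\}\,n_{uv}.$$

Thus $0.295\le\mathbb P(\Omega^c)+\sqrt{\mathbb E[Z;\Omega]}$, which gives $\mathbb E[Z;\Omega]\ge0.06$. By (10), $\mathbb E[Z;\Omega]$ is at most $64$ times the left side of (11). ∎

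To couple runs on different qualities, we attach an independent noise $\xi$ with distribution function $F$ to each position in each stage's list. A query $(i,j)$ to class $\rho$ is answered "$i$" exactly when $\rho(q_i-q_j)>\xi$.

## Appendix B: Proof of Proposition 3

(a) Let all qualities equal $1/2$. Some object $u$ takes part in at most $2D$ queries in expectation. Fix $v\ne u$, and consider the alternatives $q_u=1/2\pm2\epsilon$. The probabilities of ranking $u$ above $v$ under them differ by at least $1/2$. So one of them is at total variation at least $1/4$ from the all-equal instance.

In both models, the Kullback-Leibler divergence of a fair coin from a coin with success probability $F(x)$ is $-\frac12\ln(4F(x)F(-x))\le Cx^2$. The chain rule and Pinsker's inequality give $1/8\le CD\epsilon^2J(0)$.

(b) Take $k=100(K+1)^{r-1}$ and $s=s_*=1/(3k)$. Let $\nu$ be uniform on $\mathcal X=\{0,3s,\dots,3(k-1)s\}$, so that $\mu=1/k$.

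Fix $u$, the other qualities, the seed and the noises, and let $q_u$ vary. The answer to a query involving $u$ is a step function of $q_u$ with one threshold. Other answers do not depend on $q_u$. So a stage with at most $K$ queries involving $u$ has at most $K+1$ possible outcomes.

Over all values of $q_u$ for which $n_u\le K$, the first $r-1$ stages therefore use at most

$$K\sum_{t=0}^{r-2}(K+1)^t<\frac k{100}$$

thresholds. The $k$ intervals $[x,x+2s]$, $x\in\mathcal X$, are disjoint, and $q_u$ is uniform on $\mathcal X$. Also $\mathbb P(n_u>K)\le0.01$ by (10). Hence, except with probability $0.02$, no query involving $u$ in these stages of the null run has its threshold in $[q_u,q_u+2s]$. By symmetry, the same holds for $v$.

By (10), $u$ and $v$ are distinct and never compared, except with probability $9Dk/N$. Outside all these events, induction on the stages shows that $\mathbf q$ and $\mathbf q^\pm$ produce the same $\mathcal T$.

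For $N\ge CD^r$ the pair is therefore hidden, and the second term of (11) is at most $Dk/N\le1/2200$. The claim follows. ∎

## Appendix C: Proof of Proposition 4

Let $k=\min\{\lfloor1/(6s)\rfloor,\lfloor D\rfloor\}$ and $\mu=1/(20000D)$. Let $\nu$ put mass $\mu$ on each point of $\mathcal X=\{1/2+3s\ell:0\le\ell<k\}$, and the remaining mass on $0$.

The first-stage queries are independent of $(\mathbf q,u,v)$. Consider one that compares $u$ with $j$. By (8), its contribution to $H^2$ between $\mathbf q$ and $\mathbf q^\pm$ is at most:

- $4s^2J(1/2)$, if $q_j=0$;
- $4s^2J(\ell s)\le4/\ell^2$, if $q_j\in\mathcal X$ is $\ell\ge1$ steps from $q_u$;
- $2$, if $q_j=q_u$, which includes the case $j=v$.

Averaging over $q_j$ gives at most $4s^2J(1/2)+16\mu$. In expectation $u$ takes part in at most $2D$ first-stage queries. Adding the symmetric bound for $v$,

$$\mathbb E\,H^2\le16Ds^2J(1/2)+64D\mu<0.01.$$

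So the pair is hidden.

The second term of (11) is at most $CD^3/N$. This is below $1/2200$, because $D\le c\epsilon^{-2}$ and $N\ge\epsilon^{-6}$. Finally, $1/(k\mu)\le C\max\{1,Ds\}$. ∎

## Appendix D: Proof of Proposition 5

Let $\mathcal R=\{\rho\}$, and suppose that $\Lambda\epsilon D^2\le c_2$ for a sufficiently small constant $c_2$.

*Parameters.* Proposition 3(b) applies, and with (2) it gives $\rho s_*<\Lambda$. Put $s=\Lambda/\rho$, so that $s>s_*\ge2\epsilon$. Proposition 3(a) gives $sD\le C\Lambda\epsilon D^{3/2}\le Cc_2$. Hence $k=\lfloor1/(5s)\rfloor$ satisfies

$$1000D\le k\le60(K+1)^2,\qquad\rho\le10\Lambda k.$$

Put $t=100(K+1)^2/k\ge1$ and $\mu=(1000NDt)^{-1/2}$.

The law $\nu$ has $k$ *blocks*, each of mass $1/k$. Block $\beta\in\{0,\dots,k-1\}$ has a *small* atom of mass $\mu$ at $5s\beta+2s$, a *medium* atom of mass $t\mu$ at $5s\beta+s$, and its remaining mass at $5s\beta$. Since $N\ge CD^3$, we have $(t+1)\mu\le1/k$ and $N\mu\ge100$. Let $\mathcal X$ be the set of small atoms.

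Clip all noises to $[-\Lambda/2,\Lambda/2]$. This changes a run with probability $O(ND\cdot N^{-5})$. After clipping, objects at distance at least $s$ are always compared correctly.

We claim that, in the clipped null run, $u$ is compared with a member of $\mathcal C$ during the first two stages with probability at most $0.036$.

*Step 1.* Let $A_1$ be the event that $u$ has at most $K$ first-stage queries, none with an object of its own block. Then $\mathbb P(A_1^c)\le2D/K+2D/k\le0.012$.

*Step 2.* Let $A\subseteq A_1$ be the event that $u$ also has at most $K$ second-stage queries. Redraw $q_u$ from $\nu$ conditioned on its block. On $A_1$ this changes no first-stage answer, and hence no second-stage query. After redrawing, $u$ is uniform and independent of the qualities. So $\mathbb P(A_1\setminus A)\le2D/K\le0.01$.

*Step 3.* Let $Y$ count the second-stage partners of $u$ in its own block. Fix $u$, the other qualities, the seed and the noises. As in Appendix B, on $A$ the first stage has at most $K+1$ outcomes as $q_u$ varies, so at most $K(K+1)$ objects can be second-stage partners of $u$. Each shares a block with $u$ for one of the $k$ values of $q_u$. Hence

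$$\mathbb E[Y;A]\le K(K+1)/k\le t/100.$$

*Step 4.* Call $j\ne u$ *exposed* if it has a first-stage partner, other than $u$, at the small or medium atom of $u$'s block. The probability that some member of $\mathcal C\setminus\{u\}$ is exposed is at most $2ND\mu(\mu+t\mu)\le0.004$.

*Step 5.* Let $E_j$ be the event that $A$ holds and that $j\ne u$ is an unexposed second-stage partner of $u$. Suppose $E_j$ holds and $j\in\mathcal C$. Then no first-stage partner of $j$ is at the small or medium atom of this block, since $A_1$ also excludes $u$.

Moving $j$ to the medium atom therefore changes no first-stage answer, and preserves $E_j$. The medium atom is $t$ times as likely as the small one, so

$$\sum_j\mathbb P(E_j,\ j\in\mathcal C)\le\frac1t\,\mathbb E[Y;A]\le0.01.$$

Adding Steps 1, 2, 4 and 5 proves the claim. By symmetry it also holds for $v$.

If neither $u$ nor $v$ meets $\mathcal C$ in the first two stages, the clipped runs on $\mathbf q$ and $\mathbf q^\pm$ agree during those stages. The total exceptional probability, including clipping, is below $1/10$. So the pair is hidden.

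By (2), the first term of (11) is at most $DN^{-3}$. The second is at most

$$\frac{D\epsilon^2\rho^2}{Nk\mu^2}=10^5\,\epsilon^2D^2(K+1)^2\Big(\frac\rho k\Big)^2\le C(\Lambda\epsilon D^2)^2\le Cc_2^2.$$

For small $c_2$ this contradicts (11). ∎

## References

[1] A. Nordio, A. Tarable, and E. Leonardi, "Ranking a set of objects using heterogeneous workers: QUITE an easy problem," arXiv:2310.02016, 2023.

[2] E. Christoforou, A. Nordio, A. Tarable, and E. Leonardi, "Ranking a set of objects: A graph based least-square approach," arXiv:2002.11590, 2020.

[3] T. Jin, P. Xu, Q. Gu, and F. Farnoud, "Rank aggregation via heterogeneous Thurstone preference models," in *Proc. AAAI*, 2020.

[4] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Maximum selection and ranking under noisy comparisons," in *Proc. ICML*, 2017.

[5] W. Ren, J. Liu, and N. B. Shroff, "PAC ranking from pairwise and listwise queries: Lower bounds and upper bounds," arXiv:1806.02970, 2018.

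[6] L. Chan, A. Critch, and A. Dragan, "Human irrationality: Both bad and good for reward inference," arXiv:2111.06956, 2021.

[7] P. Barnett, R. Freedman, J. Svegliato, and S. Russell, "Active reward learning from multiple teachers," arXiv:2303.00894, 2023.

[8] H.-H. Chang and Z. Ying, "a-stratified multistage computerized adaptive testing," *Applied Psychological Measurement*, vol. 23, 1999.

[9] A. X. Jiang, L. S. Marcolino, A. D. Procaccia, T. Sandholm, N. Shah, and M. Tambe, "Diverse randomized agents vote to win," in *Proc. NIPS*, 2014.

[10] J. Fageot, M. Grossglauser, L.-N. Hoang, M. Tacchi-Bénard, and O. Villemaud, "The benefits of diversity: Combining comparisons and ratings for efficient scoring," arXiv:2602.08033, 2026.

[11] N. Alon and Y. Azar, "Sorting, approximate sorting, and searching in rounds," *SIAM J. Discrete Math.*, vol. 1, 1988.

[12] M. Braverman, J. Mao, and S. M. Weinberg, "Parallel algorithms for select and partition with noisy comparisons," in *Proc. STOC*, 2016.

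[13] M. Braverman, J. Mao, and Y. Peres, "Sorted top-k in rounds," in *Proc. COLT*, 2019.

[14] A. Agarwal, S. Khanna, and P. Patil, "PAC top-k identification under SST in limited rounds," in *Proc. AISTATS*, 2022.

[15] C. Trevisan, "Sorting and selection in rounds with adversarial comparisons," arXiv:2310.09483, 2023.

[16] R. Reischuk, "Probabilistic parallel algorithms for sorting and selection," *SIAM J. Comput.*, vol. 14, 1985.

[17] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, 1975.
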